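\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\sC}{\mathsf{C}}
\newcommand{\oW}{\overline{W}}
\newcommand{\oV}{\overline{V}}
\newcommand{\Ricc}{\mathrm{Ricc}}

\begin{document}

\begin{center}
{\Large\textbf{A Short Proof of the Multilevel Error Bound for the Vanilla\\[2pt]
and Deterministic Ensemble Kalman--Bucy Filters}}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

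\begin{abstract}
This article gives a short, self-contained proof of the mean square error bound
for the ideal multilevel ensemble Kalman--Bucy filter. The bound is due to Chada,
Jasra and Yu for the vanilla filter, and to \'Alvarez, Chada and Jasra for the
deterministic filter. Since the gain of the ideal filter is not random, the
discretization error can be written as a stochastic integral of a deterministic
function. The bound then follows from the convergence of Euler's method for an
ordinary differential equation, which we prove, and from the It\^o isometry. One
argument covers both variants. It also yields a sharper inequality, with no cross
terms and with level variances of second order in the step size.
\end{abstract}

\section{Introduction}

On a probability space $(\Omega,\mathcal{F},\mathbb{P})$, consider an observed
process $\{Y_t\}_{t\geq0}$ and a hidden signal $\{X_t\}_{t\geq0}$ which obey
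\begin{align}
dY_t&=c(X_t)\,dt+dV_t,\\
dX_t&=a(X_t)\,dt+\sigma(X_t)\,dW_t,
\end{align}
for independent Brownian motions $V$ and $W$. Filtering asks for the law of $X_t$
given the $\sigma$-field $\mathscr{F}_t$ of the observations up to time $t$
\cite{BC09}. For linear Gaussian models the answer is the Kalman--Bucy filter
\cite{KB61}. In high dimensions its covariance is commonly replaced by the sample
covariance of a set of particles. This gives the ensemble Kalman filter
\cite{GE94} and, in continuous time, the ensemble Kalman--Bucy filter (EnKBF)
\cite{BD23,DT18}.

An implementation must also discretize time. The resulting error was studied by
Aalto \cite{AA14} for the Kalman filter with sampled data, and by Lange and
Stannat \cite{LS19} for ensemble square root filters. Multilevel Monte Carlo
\cite{MBG08} lowers the cost of a fine discretization by coupling several step
sizes. Hoel, Law and Tempone \cite{HLT16} applied it to the ensemble Kalman
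filter, and Chada, Jasra and Yu \cite{CJY20} introduced the multilevel EnKBF
(MLEnKBF), later adapted to normalizing constants \cite{RCJ21} and to
localization \cite{NC25}. The main result of \cite{CJY20} bounds the mean square
error (MSE) of an ideal, i.i.d.\ version of the vanilla MLEnKBF. \'Alvarez, Chada
and Jasra \cite[Theorem~2.1]{ACJ22} extended it to the deterministic variant.
Their argument splits the strong error of a particle into several expectations,
takes some of the estimates from \cite{CJY20}, and ends with a mean square
Gronwall inequality.

Our aim is to prove this theorem, for both variants, by a shorter route. We solve
the linear recursions first and estimate afterwards. What is left to estimate is
the difference of two deterministic matrix functions, and this is an Euler error
for an ordinary differential equation (ODE). No result of \cite{ACJ22,CJY20} is
used.

The tools are classical. Separating a particle into its mean and a fluctuation is
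routine for the EnKBF \cite{BD23,DT18}, and is done for the interacting system in
\cite[Proposition~A.1]{ACJ22}. Our ODE lemma is the textbook convergence argument
for one-step methods \cite{HNW93}. Euler's method is well known to have strong
order one for additive noise \cite{KP92}, and comparing two variation of
constants formulas under the It\^o isometry is a standard device for stochastic
evolution equations; see e.g.\ \cite{YY05}. Our contribution is to observe that,
once the Riccati equation and the fundamental matrix are treated as a single ODE,
these tools give the whole theorem.

Section~\ref{sec:model} describes the filters, states the theorem and compares
the two proofs. Section~\ref{sec:conc} contains closing remarks. The complete
proof is in Appendix~\ref{sec:proofs}.

\section{Model and Background}\label{sec:model}

We first recall the Kalman--Bucy filter and the ideal particle systems of
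\cite{ACJ22,CJY20}, in a notation common to the two variants. We then define the
multilevel estimator and state the result. Throughout, $\|\cdot\|_2$ is the
Euclidean norm of a vector or of the entries of a matrix, and $e(x)=x$.

\subsection{Kalman--Bucy Filters}

The model is
\begin{align}
dY_t&=CX_t\,dt+R_2^{1/2}\,dV_t, & Y_0&=0,\label{eq:data}\\
dX_t&=AX_t\,dt+R_1^{1/2}\,dW_t, & X_0&\sim\mathcal{N}_{d_x}(\cM_0,\cP_0),
\end{align}
with values in $\mathbb{R}^{d_y}\times\mathbb{R}^{d_x}$. Here $(V,W)$ is a
standard Brownian motion independent of $X_0$, all the matrices are constant, and
$R_1^{1/2},R_2^{1/2}$ are symmetric and invertible. Put
$$
K=C^{\top}R_2^{-1},\qquad S=KC,\qquad \Ricc(Q)=AQ+QA^{\top}-QSQ+R_1 .
$$
The Kalman--Bucy theorem \cite{BC09,KB61} states that
$\eta_t=\mathrm{Law}(X_t|\mathscr{F}_t)$ is Gaussian, and that its mean
$\cM_t=\eta_t(e)$ and its deterministic covariance $\cP_t$ satisfy, for all
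$t\geq0$,
\begin{align}
d\cM_t&=(A-\cP_tS)\cM_t\,dt+\cP_tK\,dY_t,\label{eq:kbf}\\
\partial_t\cP_t&=\Ricc(\cP_t).\label{eq:ricc}
\end{align}

\subsection{Ensemble Kalman--Bucy Filter}

Fix $t\geq0$. At level $l\in\mathbb{N}_0$ let $\Delta_l=2^{-l}$ and
$n=\lceil t/\Delta_l\rceil$, and write
$$
t_k=\min\{k\Delta_l,t\},\qquad h_k=t_{k+1}-t_k,\qquad
\delta_kY=Y_{t_{k+1}}-Y_{t_k},
$$
with the same notation for the increments of other processes. Thus $t_n=t$. For
integer $t$, where the estimator of \cite{ACJ22,CJY20} is defined, all $n$ steps
have length $\Delta_l$. For other $t$ the last step is shortened if necessary.

The two variants correspond to
$$
\textbf{(F1)}\ \text{vanilla: }(\theta,\kappa)=(1,1),\qquad\qquad
\textbf{(F2)}\ \text{deterministic: }(\theta,\kappa)=(\tfrac12,0).
$$
A particle is driven by $Y$ and by an input $B=(\zeta_0,\oW,\oV)$, which has the
law of $(X_0,W,V)$ and is independent of it. It starts at $\zeta^l_0=\zeta_0$
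and, for $0\leq k<n$, moves by
\begin{equation}\label{eq:particle}
\begin{split}
\zeta^l_{t_{k+1}}={}&(I+h_kA)\zeta^l_{t_k}+R_1^{1/2}\delta_k\oW\\
&+P^l_{t_k}K\Big(\delta_kY-h_kC\big[\theta\zeta^l_{t_k}+(1-\theta)m^l_{t_k}\big]
-\kappa R_2^{1/2}\delta_k\oV\Big).
\end{split}
\end{equation}
In the EnKBF, $m^l$ and $P^l$ are the sample mean and covariance of the ensemble.
In the \emph{ideal} system, which is the subject of the theorem, they are the
exact conditional moments. These are given by $(m^l_0,P^l_0)=(\cM_0,\cP_0)$ and
\begin{align}
m^l_{t_{k+1}}&=\big(I+h_k(A-P^l_{t_k}S)\big)m^l_{t_k}+P^l_{t_k}K\,\delta_kY,
\label{eq:mean}\\
P^l_{t_{k+1}}&=P^l_{t_k}+h_k\Ricc(P^l_{t_k})
+h_k^2(A-\theta P^l_{t_k}S)P^l_{t_k}(A-\theta P^l_{t_k}S)^{\top}.\label{eq:cov}
\end{align}
In particular $P^l$ is deterministic.

\begin{rem}
For \textbf{(F2)}, equation \eqref{eq:particle} is the ideal system of
\cite{ACJ22} with two misprints corrected: a $\Delta_{l-1}$ in the fine recursion
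and a $\xi$ in the coarse one. That paper displays \eqref{eq:cov} for $\theta=1$,
and the last term for $\theta=\frac12$ appears in its Proposition~A.1. Our error
estimates only use that this term is $h_k^2$ times a polynomial in $P^l_{t_k}$,
so they hold with either form.
\end{rem}

\subsection{Multilevel Ensemble Kalman--Bucy Filter}

Write $\zeta^l_t[B]$ for the ideal particle with input $B$. Let $B^{i,l}$,
$(i,l)\in\mathbb{N}\times\mathbb{N}_0$, be i.i.d.\ inputs, independent of
$(X_0,W,V)$. All particles see the same $Y$, and a fine and a coarse particle are
coupled by sharing an input. The ideal multilevel estimator with sample sizes
$N_{0:L}=(N_0,\dots,N_L)$ is
\begin{equation}\label{eq:est}
\hat\eta^{ML}_t(\varphi)=\frac1{N_0}\sum_{i=1}^{N_0}\varphi\big(\zeta^0_t[B^{i,0}]\big)
+\sum_{l=1}^L\frac1{N_l}\sum_{i=1}^{N_l}
\Big\{\varphi\big(\zeta^l_t[B^{i,l}]\big)-\varphi\big(\zeta^{l-1}_t[B^{i,l}]\big)\Big\}.
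\end{equation}

\subsection{Error-to-cost rate of the MLEnKBF}

\begin{theorem}\label{theo:main}
Consider either \emph{\textbf{(F1)}} or \emph{\textbf{(F2)}}, and let $t\geq0$.
There is a constant $\sC<+\infty$, depending only on $t$ and the model, such that
for all $(L,N_{0:L})\in\mathbb{N}\times\mathbb{N}^{L+1}$,
\begin{equation}\label{eq:main}
\E\Big[\big\|[\hat\eta^{ML}_t-\eta_t](e)\big\|_2^2\Big]
\leq\sC\bigg(\sum_{l=0}^L\frac{\Delta_l^2}{N_l}+\Delta_L^2\bigg).
\end{equation}
In particular, since $\Delta_l\leq1$,
\begin{equation}\label{eq:old}
\E\Big[\big\|[\hat\eta^{ML}_t-\eta_t](e)\big\|_2^2\Big]
\leq\sC\bigg(\sum_{l=0}^L\frac{\Delta_l}{N_l}
+\sum_{l=1}^L\sum_{q=1,q\neq l}^L\frac{\Delta_l\Delta_q}{N_lN_q}+\Delta_L^2\bigg).
\end{equation}
\end{theorem}

\begin{proof}
See Appendix~\ref{sec:proofs}.
\end{proof}

Inequality \eqref{eq:old} is \cite[Theorem~2.1]{ACJ22} and, for \textbf{(F1)},
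\cite[Theorem~3.1]{CJY20}. It gives an MSE of $\cO(\epsilon^2)$ for a cost
$\sum_{l=0}^LN_l\Delta_l^{-1}=\cO(\epsilon^{-2}\log(\epsilon)^2)$. With
\eqref{eq:main} the usual allocation \cite{MBG08} removes the logarithm. Indeed,
for $\epsilon\in(0,1)$ take $L=\lceil\log_2(1/\epsilon)\rceil$ and
$N_l=\lceil\epsilon^{-2}\Delta_l^{3/2}\rceil$. As $\sum_l\Delta_l^{1/2}<+\infty$,
the MSE is $\cO(\epsilon^2)$ and the cost is $\cO(\epsilon^{-2})$.

\begin{rem}
The proof in \cite{ACJ22} passes through a covariance estimate quoted from
\cite{CJY20} (Lemma~A.3 of \cite{ACJ22}), a strong error estimate (Lemma~A.4),
and two sampling estimates (Propositions~A.2 and~A.3), which are then to be
combined as in \cite{CJY20}. The strong error estimate is the main step. It works
coordinate by coordinate with terms $T_1,\dots,T_6$, two of whose bounds are
again quoted. Its Gronwall integrand compares the diffusion at time $s$ with the
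scheme at the preceding grid point. That quantity contains a Brownian increment
and integrates to order $\Delta_l$, so reaching $\Delta_l^2$ along this route
also requires a cancellation between steps.

Here the explicit formula \eqref{eq:error} replaces the splitting, the mean
square Gronwall argument and the cancellation, and it needs no prior moment
bounds on the particles. The sampling estimates and their combination become the
single identity \eqref{eq:pyth}.
\end{rem}

\section{Conclusion}\label{sec:conc}

The MSE bound for the ideal MLEnKBF, in its vanilla and deterministic forms,
reduces to the first order accuracy of Euler's method for a polynomial ODE. As in
\cite{ACJ22,CJY20}, the result concerns the ideal system at a fixed time. We make
no claim on the growth of the constant with $t$, which can be very fast when the
coarse levels are unstable. For the interacting system the gain is random and our
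argument does not apply, so it does not settle whether the randomized estimators
of \cite{ACJ22} are unbiased with finite variance. Interacting multilevel
ensembles have recently been analyzed for globally Lipschitz coefficients
\cite{BS26}. The EnKBF lies outside that class, and is a natural subject for
further work.

\appendix

\section{Proofs}\label{sec:proofs}

Besides \eqref{eq:kbf}--\eqref{eq:ricc}, the only facts of stochastic calculus
used below are the product rule and the It\^o isometry. The time $t$ is fixed.
The constant $\sC$ may change from line to line but never depends on $l$, $L$ or
$N_{0:L}$, and $\cO(\Delta_l)$ refers to $l\to\infty$. We start with the
recursion for the centered particle.

\begin{prop}\label{prop:rec}
The fluctuation $z^l=\zeta^l-m^l$ satisfies $z^l_0=\zeta_0-\cM_0$ and
\begin{equation}\label{eq:fluct}
z^l_{t_{k+1}}=\big(I+h_k(A-\theta P^l_{t_k}S)\big)z^l_{t_k}
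+R_1^{1/2}\delta_k\oW-\kappa P^l_{t_k}KR_2^{1/2}\delta_k\oV .
\end{equation}
Hence $z^l_t$ has mean zero and is a function of the input $B$ alone.
\end{prop}

\begin{proof}
Subtract \eqref{eq:mean} from \eqref{eq:particle}. The observations cancel, and
the remaining coefficients are deterministic.
\end{proof}

As $\kappa^2=2\theta-1$, taking covariances in \eqref{eq:fluct} returns
\eqref{eq:cov}. This confirms that $m^l$ and $P^l$ are the conditional moments of
$\zeta^l$ in both variants.

\subsection{Strong error}

The first lemma is deterministic.

\begin{lem}\label{lem:euler}
Let $f,g:\mathbb{R}^d\to\mathbb{R}^d$ be polynomial maps and let $x$ solve
$\partial_sx_s=f(x_s)$ on $[0,t]$. If $x^l_0=x_0$ and
$$
x^l_{t_{k+1}}=x^l_{t_k}+h_kf(x^l_{t_k})+h_k^2g(x^l_{t_k}),
$$
then $\max_{k\leq n}\|x^l_{t_k}-x_{t_k}\|_2=\cO(\Delta_l)$.
\end{lem}

\begin{proof}
Let $\varepsilon_k=\|x^l_{t_k}-x_{t_k}\|_2$. Taylor's formula gives
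$\|x_{t_{k+1}}-x_{t_k}-h_kf(x_{t_k})\|_2\leq\sC h_k^2$. On the ball of radius
$1+\max_{s\leq t}\|x_s\|_2$ about the origin, $f$ is Lipschitz and $g$ is
bounded. So there is a $\lambda>0$, independent of $k$ and $l$, such that
$\varepsilon_k\leq1$ implies
$$
\varepsilon_{k+1}+\Delta_l\leq(1+\lambda h_k)\varepsilon_k+\lambda h_k^2+\Delta_l
\leq\exp(\lambda h_k)\,(\varepsilon_k+\Delta_l).
$$
Once $\Delta_l\leq\exp(-\lambda t)$, induction from $\varepsilon_0=0$ gives
$\varepsilon_k+\Delta_l\leq\exp(\lambda t_k)\Delta_l\leq1$ for all $k\leq n$.
\end{proof}

The next lemma treats \eqref{eq:mean} and \eqref{eq:fluct} together. Let $Z$ be
the column vector $(Y,\oW,\oV)$.

\begin{lem}\label{lem:strong}
Let $F(Q)\in\mathbb{R}^{d_x\times d_x}$ and
$G(Q)\in\mathbb{R}^{d_x\times(d_x+2d_y)}$ be affine functions of the matrix $Q$.
Starting from a common square integrable value $u^l_0=u_0$, let
\begin{align*}
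du_s&=F(\cP_s)u_s\,ds+G(\cP_s)\,dZ_s,\\
u^l_{t_{k+1}}&=\big(I+h_kF(P^l_{t_k})\big)u^l_{t_k}+G(P^l_{t_k})\,\delta_kZ .
\end{align*}
Then $u_t$ is square integrable, and
$\E[\|u^l_t-u_t\|_2^2]\leq\sC\Delta_l^2$ for every $l\in\mathbb{N}_0$.
\end{lem}

\begin{proof}
By \eqref{eq:data}, $Z$ is a linear image of a Brownian motion plus a drift
$(CX_s,0,0)\,ds$, and $\int_0^t\E[\|X_s\|_2^2]\,ds<+\infty$. The It\^o isometry
and the Cauchy--Schwarz inequality therefore give, for every bounded measurable
\emph{deterministic} matrix function $b$,
\begin{equation}\label{eq:ito}
\E\bigg[\Big\|\int_0^tb_s\,dZ_s\Big\|_2^2\bigg]\leq\sC\sup_{s\leq t}\|b_s\|_2^2 .
\end{equation}

Define fundamental matrices by $\Phi_0=\Phi^l_0=I$ and
$$
\partial_s\Phi_s=F(\cP_s)\Phi_s,\qquad
\Phi^l_{t_{k+1}}=\big(I+h_kF(P^l_{t_k})\big)\Phi^l_{t_k}.
$$
By \eqref{eq:ricc} and \eqref{eq:cov}, Lemma~\ref{lem:euler} applies to
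$x=(\cP,\Phi)$ and $x^l=(P^l,\Phi^l)$. As $x$ is continuously differentiable, we
obtain, uniformly in $k<n$ and $s\in[t_k,t_{k+1}]$,
\begin{equation}\label{eq:close}
P^l_{t_k}=\cP_s+\cO(\Delta_l),\qquad
\Phi^l_{t_{k+1}}=\Phi_s+\cO(\Delta_l),\qquad
(\Phi^l_{t_{k+1}})^{-1}=\Phi_s^{-1}+\cO(\Delta_l).
\end{equation}
The third relation, including the existence of the inverse for large $l$, follows
from the second: $\{\Phi_s:s\leq t\}$ is a compact set of invertible matrices,
and inversion is Lipschitz on a neighborhood of such a set.

Integrating $d(\Phi_s^{-1}u_s)$, and summing the increments of
$(\Phi^l_{t_k})^{-1}u^l_{t_k}$ for large $l$, gives
\begin{align*}
u_t&=\Phi_tu_0+\int_0^t\Phi_t\Phi_s^{-1}G(\cP_s)\,dZ_s,\\
u^l_t&=\Phi^l_tu_0+\sum_{k<n}\Phi^l_t(\Phi^l_{t_{k+1}})^{-1}G(P^l_{t_k})\,\delta_kZ .
\end{align*}
Thus $u_t$ is square integrable by \eqref{eq:ito}, and
\begin{equation}\label{eq:error}
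u^l_t-u_t=(\Phi^l_t-\Phi_t)u_0+\int_0^tb^l_s\,dZ_s,
\end{equation}
where, for $s\in(t_k,t_{k+1}]$,
$$
b^l_s=\Phi^l_t(\Phi^l_{t_{k+1}})^{-1}G(P^l_{t_k})-\Phi_t\Phi_s^{-1}G(\cP_s).
$$
These two products are deterministic. By \eqref{eq:close} their corresponding
factors are bounded and differ by $\cO(\Delta_l)$. Hence
$\|\Phi^l_t-\Phi_t\|_2$ and $\sup_s\|b^l_s\|_2$ are $\cO(\Delta_l)$, and
\eqref{eq:ito} proves the claim for large $l$. At each of the finitely many other
levels, $u^l_t$ is a fixed linear function of $u_0$ and the $\delta_kZ$. It is
therefore square integrable, and it suffices to enlarge $\sC$.
\end{proof}

\subsection{Results for the i.i.d.\ Multilevel EnKBF}

\begin{proof}[Proof of Theorem~\ref{theo:main}]
Apply Lemma~\ref{lem:strong} to \eqref{eq:mean} and to \eqref{eq:fluct}, that is,
with
\begin{align*}
F(Q)&=A-QS, & G(Q)&=(QK,\ 0,\ 0), & u_0&=\cM_0,\\
F(Q)&=A-\theta QS, & G(Q)&=(0,\ R_1^{1/2},\ -\kappa QKR_2^{1/2}), & u_0&=\zeta_0-\cM_0 .
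\end{align*}
In the first case $u=\cM$, by \eqref{eq:kbf}. In the second, every $z^l_t$ is
within $\sC\Delta_l$ of the same square integrable vector in the $L^2$ norm. Put
$D_0=z^0_t$ and $D_l=z^l_t-z^{l-1}_t$ for $l\geq1$. Since $\Delta_0=1$ and
$\Delta_{l-1}=2\Delta_l$, we have
\begin{equation}\label{eq:rates}
\E\big[\|m^L_t-\cM_t\|_2^2\big]\leq\sC\Delta_L^2,\qquad
\E\big[\|D_l\|_2^2\big]\leq\sC\Delta_l^2\quad(l\in\mathbb{N}_0).
\end{equation}

Now insert $\zeta^l_t=m^l_t+z^l_t$ in \eqref{eq:est}. The means do not depend on
the inputs, so they telescope:
$$
[\hat\eta^{ML}_t-\eta_t](e)=(m^L_t-\cM_t)
+\sum_{l=0}^L\frac1{N_l}\sum_{i=1}^{N_l}D_l[B^{i,l}].
$$
The first term is a function of $Y$. By Proposition~\ref{prop:rec}, the vectors
$D_l[B^{i,l}]$ are centered, mutually independent and independent of $Y$. All the
terms are therefore orthogonal in $L^2$, and
\begin{equation}\label{eq:pyth}
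\E\Big[\big\|[\hat\eta^{ML}_t-\eta_t](e)\big\|_2^2\Big]
=\E\big[\|m^L_t-\cM_t\|_2^2\big]+\sum_{l=0}^L\frac{\E[\|D_l\|_2^2]}{N_l}.
\end{equation}
Together with \eqref{eq:rates}, this gives \eqref{eq:main}.
\end{proof}

\begin{thebibliography}{99}

\bibitem{AA14}
A. Aalto. Convergence of discrete time Kalman filter estimate to continuous time
estimate. arXiv:1408.1275, 2014.

\bibitem{ACJ22}
M. \'Alvarez, N. K. Chada and A. Jasra. Unbiased estimation of the vanilla and
deterministic ensemble Kalman--Bucy filters. arXiv:2208.03947, 2022.

\bibitem{BC09}
A. Bain and D. Crisan. \emph{Fundamentals of Stochastic Filtering}. Springer,
2009.

\bibitem{BD23}
A. N. Bishop and P. Del Moral. On the mathematical theory of ensemble
(linear-Gaussian) Kalman--Bucy filtering. \emph{Math. Control Signals Systems},
35, 835--903, 2023.

\bibitem{BS26}
A. Bouillon and G. Samaey. Convergence of a single-ensemble multilevel scheme for
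McKean--Vlasov SDEs. arXiv:2609.10000, 2026.

\bibitem{NC25}
N. K. Chada. Multilevel localized ensemble Kalman--Bucy filters.
arXiv:2502.16808, 2025.

\bibitem{CJY20}
N. K. Chada, A. Jasra and F. Yu. Multilevel ensemble Kalman--Bucy filters.
arXiv:2011.04342, 2020.

\bibitem{DT18}
P. Del Moral and J. Tugaut. On the stability and the uniform propagation of chaos
properties of ensemble Kalman--Bucy filters. \emph{Ann. Appl. Probab.}, 28,
790--850, 2018.

\bibitem{GE94}
G. Evensen. Sequential data assimilation with a nonlinear quasi-geostrophic model
using Monte Carlo methods to forecast error statistics. \emph{J. Geophys. Res.},
99, 10143--10162, 1994.

\bibitem{MBG08}
M. B. Giles. Multilevel Monte Carlo path simulation. \emph{Oper. Res.}, 56,
607--617, 2008.

\bibitem{HNW93}
E. Hairer, S. P. N{\o}rsett and G. Wanner. \emph{Solving Ordinary Differential
Equations I: Nonstiff Problems}. Second edition, Springer, 1993.

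\bibitem{HLT16}
H. Hoel, K. J. H. Law and R. Tempone. Multilevel ensemble Kalman filtering.
\emph{SIAM J. Numer. Anal.}, 54, 1813--1839, 2016.

\bibitem{KB61}
R. E. Kalman and R. S. Bucy. New results in linear filtering and prediction
theory. \emph{J. Basic Eng.}, 83, 95--108, 1961.

\bibitem{KP92}
P. E. Kloeden and E. Platen. \emph{Numerical Solution of Stochastic Differential
Equations}. Springer, 1992.

\bibitem{LS19}
T. Lange and W. Stannat. On the continuous time limit of ensemble square root
filters. arXiv:1910.12493, 2019.

\bibitem{RCJ21}
H. Ruzayqat, N. K. Chada and A. Jasra. Multilevel estimation of normalization
constants using ensemble Kalman--Bucy filters. arXiv:2108.03935, 2021.

\bibitem{YY05}
Y. Yan. Galerkin finite element methods for stochastic parabolic partial
differential equations. \emph{SIAM J. Numer. Anal.}, 43, 1363--1384, 2005.

\end{thebibliography}

\end{document}
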